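# Compressed Communication Is Not Free for Test Error: Tight Bounds for SQuARM-SGD and the Role of Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-compensated compression and event-triggered communication are known to leave the leading convergence rate of SGD unchanged. We show that this fails for the test error once the data are reused, even for smooth convex losses. Consider SQuARM-SGD with Top-$k$ sparsification, $n$ nodes, $N$ samples, momentum $\beta$, and $T$ iterations covering at least two passes. For large $T$ and an optimally tuned learning rate, its worst-case excess population risk is
$$\Theta\Big(\frac1{\sqrt N}+\sqrt{\frac{1-\beta}{T}}\Big).$$
Without momentum, the speedup in $n$ therefore disappears. For a bounded number of passes, it is restored exactly when $1-\beta=O(1/n)$. Random sparsification has no such penalty. Triggering can cost more: thresholds permitted by the existing theory give training error $O(T^{-1/2})$ and test error $\Theta(T^{-\epsilon/2})$, for any $\epsilon\in(0,1)$.

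## 1 Introduction

Decentralized training can save communication by taking local steps, by compressing messages, and by staying silent until the local model has moved far enough. SQuARM-SGD, due to Singh, Data, George and Diggavi [1], combines all three with Nesterov's momentum. As in the analyses of CHOCO-SGD [2] and error feedback [3], these savings affect only higher-order terms, and the leading rate remains $1/\sqrt{nT}$.

Such guarantees concern the objective from which gradients are sampled. When the nodes make several passes over fixed data, that objective is the training loss. The experiments in [1] also measure test accuracy: all schemes fit the training set, but the one with momentum tests better. This raises two questions. Are the communication savings also free for the test error? Can momentum provably improve the test error of compressed training?

**Our contributions.** We answer both questions for smooth convex losses. Let $\eta$ be the learning rate, $a=\eta/(1-\beta)$ the effective step size, and $\tau$ the triggering radius.

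- We bound the test error for arbitrary contractive compression, local steps, triggering, momentum and heterogeneous data (Theorem 1). The bound contains a new term, $aT(\eta^2+\tau^2)$. This term is absent for linear compressors, such as Rand-$k$, without triggering.
- We show that Top-$k$ incurs both parts of this term, on problems of polynomial dimension whose training error is small (Theorems 2 and 3). The first lower bound holds on every connected graph, with identically distributed data, after only two passes.
- We deduce the rate in the abstract. For a bounded number of passes, momentum improves the worst-case test error by a factor $\sqrt n$ over the tuned momentum-free method, which includes CHOCO-SGD.

**Related work.** Momentum is known to improve optimization guarantees for compressed methods [4–6]. Stability theory [7] gives test-error bounds for multi-pass SGD [8], decentralized SGD [9, 10] and momentum SGD [11], all without compression. Our upper bound builds on the co-coercivity argument of [8], the virtual sequence used in [1], and a consensus potential like that of [2]. Shin and Park [12] show that deterministic rounding of the iterates harms generalization. Rounding perturbs the update itself, whereas here compression errors never directly move the network average.

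Our hard instances borrow two ideas from nonsmooth stochastic convex optimization. The first is a penalty that vanishes on the training set [13, 14]. The second is to record the sample in the iterate and decode it with the loss [15, 16]. The closest result is that of Vansover-Hager, Koren and Livni [17], who show that SGD can overfit nonsmooth losses in its second pass. On smooth losses SGD is stable, so a different mechanism is needed. We know of no earlier lower bound of this kind for error-compensated compression.

**Paper organization.** Section 2 describes the setting and Section 3 states the results. Section 4 contains preliminaries. Sections 5 and 6 prove Theorems 1 and 2. The appendices prove Theorem 3 and the corollaries.

## 2 Problem Setup and the Algorithm

There are $n\ge2$ nodes with a symmetric, nonnegative, doubly stochastic mixing matrix $W$. Its spectral gap is $\delta=1-|\lambda_2(W)|>0$, and $\lambda=\|I-W\|_2\in[\delta,2]$.

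Node $i$ holds $m$ samples from a distribution $\mathcal D_i$. All $N=nm$ samples are independent. For a loss $F$, let $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi)$ and $f=\frac1n\sum_if_i$, and let $\hat f$ be the average loss on the $N$ samples.

Each node makes $K$ passes, so $T=Km$. The order in each pass may be any permutation chosen independently of the data. This covers cyclic order and random reshuffling. We condition on the orders and write $\xi_i^t$ for the sample used by node $i$ at time $t$.

**Definition 1 (Compression [3]).** A possibly random map $\mathcal C$ with $\mathcal C(0)=0$ is a compressor with parameter $\omega\in(0,1]$ if
$$\mathbb E\|x-\mathcal C(x)\|^2\le(1-\omega)\|x\|^2\qquad\text{for all }x\in\mathbb R^d.$$
It is *linear* if each call multiplies its input by a fresh random matrix, independent of the data and the past.

Top-$k$ keeps the $k$ entries of largest magnitude, with any fixed deterministic rule for ties. Rand-$k$ keeps $k$ random entries and is linear. Both have $\omega=k/d$.

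### 2.1 The algorithm

SQuARM-SGD maintains $d\times n$ matrices of models $X^t$, public copies $\hat X^t$ and momentum buffers $V^t$, with one column per node. Set $X^0=\hat X^0=V^{-1}=0$. For $t=0,\dots,T-1$:

1. Compute $g_i^t=\nabla F(x_i^t;\xi_i^t)$, $V^t=\beta V^{t-1}+g^t$ and $U^t=\eta(\beta V^t+g^t)$. Set $X^{t+1/2}=X^t-U^t$.
2. If the synchronization period $H$ does not divide $t+1$, set $X^{t+1}=X^{t+1/2}$ and $\hat X^{t+1}=\hat X^t$.
3. Otherwise, each node with $\|x_i^{t+1/2}-\hat x_i^t\|>\tau$ sends $\mathcal C(x_i^{t+1/2}-\hat x_i^t)$, which is added to its public copy. Then set $X^{t+1}=X^{t+1/2}-\gamma\hat X^{t+1}(I-W)$.

In the notation of [1], $\tau^2=c_t\eta^2$. We assume
$$0<\gamma\le\frac{\delta\omega}{8\lambda^2+24\delta},\tag{1}$$
which includes the choice in [1, Theorem 2]. Let $\bar x^t$ be the mean of the columns of $X^t$. The output is $x_{\rm avg}=\frac1T\sum_{t<T}\bar x^t$.

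Throughout, $c$, $C$ and the constants in $\Theta(\cdot)$ are positive and depend only on $\gamma,\delta,\omega,H$. They do not otherwise depend on $n$, and they do not depend on $d,N,T,\eta,\beta,\tau$.

## 3 Main Results

**Assumption 1 (Convexity and smoothness).** Every $F(\cdot;\xi)$ is convex with a $1$-Lipschitz gradient.

**Assumption 2 (Second moment).** We have $\sup_x\|\nabla F(x;\xi)\|\le G(\xi)$, where $\mathbb E_{\mathcal D_i}G(\xi)^2\le1$ for every $i$.

**Assumption 3 (Minimizer).** The function $f$ attains its minimum $f^*$ at some $x^*$ with $\|x^*\|\le R$.

The two unit constants are a normalization, obtained by rescaling $x$ and $F$. Define
$$\mathcal E_{\rm test}=\mathbb Ef(x_{\rm avg})-f^*,\qquad \mathcal E_{\rm train}=\mathbb E\Big[\hat f(x_{\rm avg})-\min_{\|x\|\le R}\hat f(x)\Big],\qquad \mathcal E_0=\frac{R^2}{aT}+\frac{aT}N.$$
Here $\mathcal E_0$ is the classical test-error bound for uncompressed multi-pass SGD.

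### 3.1 Upper bound

**Theorem 1.** Under Assumptions 1–3, if $a\le c(1-\beta)^2/n$, then
$$\mathcal E_{\rm test}\le C\big[(1+a\eta T)\,\mathcal E_0+aT(\eta^2+\tau^2)\big].$$
If the compressor is linear and $\tau=0$, then $\mathcal E_{\rm test}\le21\,\mathcal E_0$.

### 3.2 Lower bounds

The lower bounds use Top-$k$ with $k=\omega d$, where $1/\omega$ is an integer. They hold in the regime
$$T\ge C\Big(\frac n{1-\beta}\Big)^5,\qquad T^{-1/2}\le a\le c(1-\beta).\tag{2}$$
Both problems below satisfy Assumptions 1–3 with $R=1$ and have dimension polynomial in $T$.

**Theorem 2 (Compression).** Assume (2), $\tau=0$, $1/\omega\ge2$, $K\ge2$ and $aT\le N$. For every $W$ and $H$, there is a problem with $\mathcal D_1=\dots=\mathcal D_n$ on which
$$\mathcal E_{\rm train}\le\mathcal E_0\qquad\text{and}\qquad\mathcal E_{\rm test}\ge c\min\{1,\,aT\eta^2\}.$$

**Theorem 3 (Triggering).** Assume (2), $1/T\le\tau\le c$, $1/\omega\ge21$ and $K\ge4$. Let $n$ be even, $W=\mathbf 1\mathbf 1^\top/n$ and $H=1$, and let all nodes use the same order of sample indices. There is a problem on which
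$$\mathcal E_{\rm train}\le\mathcal E_0\qquad\text{and}\qquad\mathcal E_{\rm test}\ge c\min\{1,\,aT\tau^2\}.$$

### 3.3 Effects of parameters on the test error

Let $\mathcal E^*(a)$ be the supremum of $\mathcal E_{\rm test}$ for Top-$k$ over all problems with $R=1$. Assume $T\ge C(n/(1-\beta))^5$ and that $1/\omega\ge2$ is an integer.

**Corollary 1 (Tuned learning rate).** For $\tau=0$ and every $K\ge2$,
$$\inf_{0<a\le c(1-\beta)}\mathcal E^*(a)=\Theta\Big(\frac1{\sqrt N}+\sqrt{\frac{1-\beta}T}\Big).$$

**Corollary 2 (The parameters of [1]).** Fix $K\ge2$ and take $a=\sqrt{n/T}$. With constants that may also depend on $K$:

1. If $\tau=0$, then $\mathcal E^*=\Theta\Big(\dfrac{1+n^2(1-\beta)^2}{\sqrt{nT}}\Big)$.
2. In the setting of Theorem 3, fix $n$, $\beta$ and $\epsilon\in(0,1)$, and take the threshold $c_t=\eta^{\epsilon-1}$ permitted in [1]. Then $\mathcal E^*=\Theta(T^{-\epsilon/2})$ as $T\to\infty$, with constants depending on $n$ and $\beta$.

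For bounded $K$ and $\beta=0$, the network has the worst-case rate $1/\sqrt m$ of a single node training alone. With $\beta=1-1/n$, it has the optimal rate $1/\sqrt{nm}$. Rand-$k$ attains the optimal rate without momentum, although it has the same $\omega$ as Top-$k$. So the contraction parameter does not determine the test error.

**Remark 1 (Scope).** We do not optimize the dependence on $\gamma,\delta,\omega,H$. The bounds are tight in $n$ on families where these stay constant, such as expanders. The condition $K\ge2$ is necessary, since with one pass the convergence theory applies to $f$ itself. The hard instances depend on the algorithm's parameters and use near-ties of inverse-polynomial size. We do not claim that this mechanism causes the accuracy differences measured in [1].

## 4 Preliminaries

**Matrix notation.** For a $d\times n$ matrix, put $\|X\|^2=\frac1n\sum_i\|x_i\|^2$ and $|X|=(\mathbb E\|X\|^2)^{1/2}$. For a sequence, put $[X]_t^2=\sum_{s<t}|X^s|^2$ and $[X]=[X]_T$. A bar denotes the column mean. A vector subtracted from a matrix is subtracted from every column.

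Unrolling the momentum gives
$$U^t=\sum_{s\le t}\varpi_{t-s}\,g^s,\qquad 0\le\varpi_l\le2\eta\beta^l,\qquad\sum_l\varpi_l=a,\tag{3}$$
where $\varpi_0=\eta(1+\beta)$ and $\varpi_l=\eta\beta^{l+1}$ for $l\ge1$. The virtual sequence $\tilde x^t=\bar x^t-a\beta^2\bar V^{t-1}$ satisfies
$$\tilde x^{t+1}=\tilde x^t-a\bar g^t.\tag{4}$$

Let $M=I-\gamma(I-W)$. By (1), $M$ is nonnegative and contracts matrices of zero column mean by the factor $1-\gamma\delta$.

Let $Q$ be the *uncompressed response* to the same gradients. That is, $Q^0=0$ and $Q^{t+1/2}=Q^t-U^t$, and $Q^{t+1}$ equals $Q^{t+1/2}M$ at synchronization times and $Q^{t+1/2}$ otherwise. The difference $r^t=X^t-Q^t$ has zero column mean and changes only at synchronization times. Put
$$r_j=r^{jH},\qquad E_j=X^{jH-1/2}-\hat X^{jH},\qquad\dot Q_j=Q^{(j+1)H-1/2}-Q^{jH-1/2}.$$
All quantities at negative times are zero.

**Lemma 1.** The potential $\Phi_j=|r_{j-1}|+\frac\delta{2\lambda}|E_j|$ satisfies $\Phi_0=0$, $|r_j|\le C\Phi_j$ and
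$$\Phi_{j+1}\le(1-\gamma\delta/2)\Phi_j+|\dot Q_j|+\tau.$$

*Proof.* The consensus step gives $r_j=r_{j-1}M+\gamma E_j(I-W)$. Hence
$$|r_j|\le(1-\gamma\delta)|r_{j-1}|+\gamma\lambda|E_j|.$$
The next input to the compressor is $E_j+\dot Q_j+\gamma(E_j-r_{j-1})(I-W)$. A silent node has residual at most $\tau$, so Definition 1 gives
$$|E_{j+1}|\le(1-\omega/2)|E_j|+\gamma\lambda(|E_j|+|r_{j-1}|)+|\dot Q_j|+\tau.$$
Multiply this by $\delta/(2\lambda)$ and add the previous inequality. The claim follows because (1) implies $\gamma\lambda(2\lambda+\delta)\le\delta\omega/4$ and $\gamma\delta\le\omega/2$. ∎

**Lemma 2.** If $\tau=0$, then with $\chi=c(1-\beta)$,
$$|X^t-\tilde x^t|+|X^t-\hat X^t|+a|V^{t-1}|\le\Psi_t:=Ca\sum_{s<t}(1-\chi)^{t-1-s}|g^s|.\tag{5}$$
Consequently $[X-\tilde x]_t\le\kappa[g]_t$, where $\kappa=Ca/(1-\beta)$. For every $\tau$, we also have $[Q-\tilde x]_t\le\kappa[g]_t$.

*Proof.* Call a quantity *controlled at time $t$* if its norm is at most $C\sum_{s<t}(1-c)^{t-s}|U^s|$. By the contraction of $M$, both $Q^t-\bar Q^t$ and $Q^{t-1/2}-\bar Q^{t-1/2}$ are controlled at time $t$. Therefore
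$$\dot Q_j=-\gamma Q^{jH-1/2}(I-W)-\sum_{jH\le s<(j+1)H}U^s$$
is controlled at time $(j+1)H$. By Lemma 1, $r_j$ and $E_j$ are controlled at time $jH$. For $jH\le t<(j+1)H$, it follows that $X^t-\bar x^t$ and
$$X^t-\hat X^t=E_j-\gamma(Q^{jH-1/2}+r_{j-1}-E_j)(I-W)-\sum_{jH\le s<t}U^s$$
are controlled at time $t$. Now (5) follows from (3), from $|V^t|\le\sum_{s\le t}\beta^{t-s}|g^s|$, and from $\bar x^t-\tilde x^t=a\beta^2\bar V^{t-1}$. Young's convolution inequality gives the bound with $\kappa$. The statement about $Q$ is the case of the identity compressor. ∎

These proofs use only the recursion and the contraction of the residual. They therefore apply to the difference of two runs with $\tau=0$ that share a linear compressor. They also apply path by path to any block of coordinates on which the contraction holds surely.

**Technical challenges.** Top-$k$ and the trigger are discontinuous, so we cannot couple their runs on neighboring datasets in the usual way. We instead compare each run with the uncompressed decentralized momentum method, which we prove stable.

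The lower bounds face the opposite difficulty. Smooth convex gradient steps are nonexpansive, so the loss can write a code of the dataset into the model only at a tiny amplitude. We use the selection made by Top-$k$ to amplify this code into disagreement between nodes. A convex "ratchet" then converts repeated small disagreements into a large displacement of the average.

## 5 Upper Bound: Proof of Theorem 1

### 5.1 Proof outline

Lemma 3 compares two runs. Lemma 4 applies it to neighboring datasets and settles the linear case. Lemma 5 applies it to a compressed and an uncompressed run. The hypothesis on $a$ ensures that $a\le1/4$, $a^2\le\eta$ and $\kappa^2\le a/n\le1/8$. We also use the following consequence of smoothness:
$$f(x')-f^*\le2(f(x)-f^*)+\|x'-x\|^2.\tag{6}$$

### 5.2 Comparing two runs

For two runs $X$ and $X'$, put $d^t=\tilde x^t-\tilde x'^t$ and $e^t=X^t-X'^t-d^t$. Split $g^t-g'^t=\Gamma^t+B^t$, where
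$$\Gamma_i^t=\nabla F(x_i^t;\xi_i^t)-\nabla F(x_i'^t;\xi_i^t).$$
Thus $B_i^t=0$ whenever the two runs use the same sample.

**Lemma 3.** For $t\le T$,
$$\mathbb E\|d^t\|^2+\frac a2[\Gamma]_t^2\le a[e]_t^2+\sum_{s<t}\mathbb E\big(2a\|\bar B^s\|\|d^s\|+2a^2\|\bar B^s\|^2\big).$$

*Proof.* Co-coercivity gives $\langle\Gamma_i^s,x_i^s-x_i'^s\rangle\ge\|\Gamma_i^s\|^2$. Hence $2\langle\bar\Gamma^s,d^s\rangle\ge\|\Gamma^s\|^2-\|e^s\|^2$. Expand $\|d^{s+1}\|^2=\|d^s-a\bar\Gamma^s-a\bar B^s\|^2$, use $2a^2\le a/2$, and sum over $s$. ∎

### 5.3 Linear compressors

Let $Y$ be a run with a linear compressor and $\tau=0$. Write its gradients as $g^t=g_*^t+\Xi^t$, where $g_{*,i}^t=\nabla F(x^*;\xi_i^t)$.

**Lemma 4.** We have $\sum_{t<T}\mathbb E[f(\tilde y^t)-f^*]+\frac14[\Xi]^2\le10\,T\mathcal E_0$.

*Proof.* Replace one sample $\xi$ by an independent copy $\xi'$, keeping the compression matrices. Condition on the data, and put $\hat G=G(\xi)+G(\xi')$ and $b=aK\hat G/n$. At most $K$ of the matrices $B^s$ are nonzero. Each has one nonzero column, of norm at most $\hat G$. Lemma 2, applied to the difference of the runs, gives
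$$[e]_t^2\le2\kappa^2\big([\Gamma]_t^2+K\hat G^2/n\big).$$
By Lemma 3, the quantity $d_*^2=\max_t\mathbb E\|d^t\|^2$ satisfies $d_*^2\le2bd_*+4b^2$. So $d_*\le4b$.

Take $\xi=\xi_i^t$. The modified run is independent of $\xi$ and has the same law as the original. Therefore
$$\mathbb E\big[f_i(\tilde y^t)-F(\tilde y^t;\xi_i^t)\big]\le\mathbb E[4b\,G(\xi)]\le8aK/n.\tag{7}$$

Convexity and smoothness at $y_i^t$ give
$$\langle g_i^t,\tilde y^t-x^*\rangle\ge F(\tilde y^t;\xi_i^t)-F(x^*;\xi_i^t)+\tfrac12\|\Xi_i^t\|^2-\tfrac12\|y_i^t-\tilde y^t\|^2.$$
Independence across nodes and $\nabla f(x^*)=0$ give $\mathbb E\|\bar g_*^t\|^2\le1/n$. So by (4),
$$\sum_{t<T}\mathbb E\langle\bar g^t,\tilde y^t-x^*\rangle\le\frac{R^2}{2a}+\frac{aT}n+a[\Xi]^2.$$
Combine these with (7), with $[Y-\tilde y]^2\le\kappa^2T\le aT/n$, and with $K/n=T/N$. ∎

Lemma 4, (6) and Jensen's inequality give $\mathcal E_{\rm test}\le20\mathcal E_0+\kappa^2\le21\mathcal E_0$. This proves the second assertion of Theorem 1.

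### 5.4 General compressors and triggering

Now compare a general run $X$ with the run $Y$ that uses the same data, the identity compressor and $\tau=0$.

**Lemma 5.** For all $t\le T$, we have $\mathbb E\|\tilde x^t-\tilde y^t\|^2\le CaT(\eta^2+\tau^2+\eta\mathcal E_0)$.

*Proof.* Here $B=0$. The sequence $e-r$ is the response "$Q-\tilde x$" to the input $\Gamma$, so $[e]_t\le[r]+\kappa[\Gamma]_t$. Lemma 3 yields
$$\mathbb E\|d^t\|^2\le2a[r]^2,\qquad[\Gamma]^2\le8[r]^2.\tag{8}$$
By Lemma 1, $[r]^2\le C(T\tau^2+\sum_j|\dot Q_j|^2)$, where the sum is over complete rounds. Let $U_j$ be the sum of $U^s$ over $jH\le s<(j+1)H$. Then
$$\dot Q_j=\dot Q_{j-1}M-(U_j-U_{j-1}).$$

We first bound the part of $\dot Q_j$ with zero column mean. This is where momentum helps. Since $|g^t|\le1$,
$$|V^t-V^{t-1}|=|g^t-(1-\beta)V^{t-1}|\le2.$$
Thus $|U^t-U^{t-1}|\le4\eta$, although $U^t$ itself may be of order $a$. By the contraction of $M$, this part of $\dot Q_j$ has norm at most $4H^2\eta/(\gamma\delta)$.

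The column mean of $\dot Q_j$ is $-\bar U_j$. Substitute $g=g_*+\Xi+\Gamma$ in (3). The terms $g_{*,i}^s$ can be centered because $\sum_i\nabla f_i(x^*)=0$. Grouped by sample, they are independent, and each sample occurs at most $K$ times. Their contribution to $\bar U^t$ therefore has second moment at most $\frac Kn\sum_l\varpi_l^2\le2\eta aK/n\le2\eta\mathcal E_0$. Young's inequality handles the other two terms and gives
$$[\bar U]^2\le6T\eta\mathcal E_0+3a^2\big([\Xi]^2+[\Gamma]^2\big).$$
Using Lemma 4, (8) and $a^2\le\eta$, we obtain
$$[r]^2\le CT(\eta^2+\tau^2+\eta\mathcal E_0)+Ca^2[r]^2.$$
Absorb the last term and apply (8). ∎

Finally, apply (6) with $x=\tilde y^t$ and $x'=\bar x^t$. Lemmas 4 and 5, the bound $[\bar x-\tilde x]^2\le\kappa^2T$, and Jensen's inequality prove Theorem 1. ∎

## 6 Lower Bound: Proof of Theorem 2

Under (2), we have $n/(1-\beta)\le T^{1/5}$, $aT\ge\sqrt T$, $\eta\ge1/T$ and $N\le T^2$. The notation $o(\cdot)$ refers to $T\to\infty$, uniformly in this regime. Sections 6.1 and 6.2 are shared with the proof of Theorem 3.

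### 6.1 The building blocks

Take a finite family of affine functions $\ell_j$, called *pieces*. Suppose it contains the zero function and all slopes have norm at most $G_0$. Define the Moreau envelope
$$\operatorname{env}\{\ell_j\}(x)=\min_{x'}\Big(\max_j\ell_j(x')+\tfrac18\|x-x'\|^2\Big).$$
Call a piece *idle at $x$* if its value at $x$ is more than $8G_0^2$ below the maximum.

**Lemma 6.** The envelope is convex, nonnegative and $\frac14$-smooth, and it lies between $\max_j\ell_j-2G_0^2$ and $\max_j\ell_j$. Its gradient at $x$ is a convex combination of the slopes of non-idle pieces. Deleting idle pieces changes neither its value nor its gradient at $x$.

*Proof.* Convexity and smoothness are standard, and the value bounds follow from the definition. The gradient is $(x-x')/4$ for the minimizer $x'$. By optimality, it is a convex combination of the slopes of pieces that are maximal at $x'$. So $\|x-x'\|\le4G_0$, and those pieces are not idle at $x$. Deleting other pieces preserves the optimality condition. ∎

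Write $x=(y,u,v)\in\mathbb R^Z\times\mathbb R^{d_u}\times\mathbb R^D$. We add unused coordinates, which remain zero, to make $k/d=\omega$. Every sample carries a uniform *label* $z\in[Z]$, where $Z\ge T^{10}$. Let $S$ be the set of training labels, and let $c_z$ be the $z$-th basis vector of $\mathbb R^Z$ minus $\mathbf 1/Z$. Put $\nu=T^{-10}$.

For each $N$-element set $A\subseteq[Z]$, choose a nonnegative unit vector $b_A\in\mathbb R^{d_u}$ such that
$$\langle b_A,b_{A'}\rangle\le\nu\quad(A\ne A'),\qquad\langle b_A,\mathbf 1\rangle\le\nu\sqrt{d_u}.$$
To obtain these, take normalized indicators of the graphs of independent random maps $[5T^{23}]\to[T^{20}]$. Hoeffding's inequality and a union bound apply whenever $\log Z\le T$.

Each such $A$ also has unit *codes* $s_{A,j}\in\mathbb R^D$, chosen later. Set $s_{A,j}=0$ when $|A|\ne N$. Given $T^{-2}\le h\le\Delta\le1$ and $0<\rho\le\nu$, put
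$$\theta=\frac h\Delta,\qquad\phi=\frac h{32},\qquad\psi=\frac\Delta{200},\qquad\rho_0=\frac{\gamma\eta\rho}{4n},\qquad\Lambda=\frac{8T^2}{\rho_0}.$$
Define a recorder, a decoder, a ratchet and a penalty:
$$\begin{aligned}
\mathrm{Rec}_z&=-\rho\langle c_z,y\rangle,\\
\mathrm{Dec}_j&=\operatorname{env}\Big\{\iota\Big(\Lambda\sum_{l\in A}(\langle c_l,y\rangle-\rho_0)+\langle s_{A,j},v\rangle\Big):A\subseteq[Z]\Big\},\\
\mathrm{Rat}&=\operatorname{env}\big\{0,\ \phi\,(\langle s_{A,j},v\rangle-2h-\theta\langle b_A,u\rangle):|A|=N,\ \text{all }j\big\},\\
\mathrm{Pen}_z&=\operatorname{env}\big\{0,\ \psi\,(\langle b_A,u\rangle-\Delta/10):|A|=N,\ z\notin A\big\}.
\end{aligned}$$
The scale $\iota$ is a negative power of $T$. It is small enough that the decoder's slope bound $G_d=\iota(\Lambda\sqrt Z+1)$ satisfies $8G_d^2<\iota$ and $G_d\le\nu\rho_0$.

The recorder writes $S$ into $y$, and the decoder writes a faint code of $S$ into $v$. If communication amplifies that code, the ratchet pushes $u$ along $b_S$. Only labels outside $S$ penalize this direction.

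We call the factor multiplying $\phi$ the *bracket* of a ratchet piece. The zero piece has bracket $0$. A ratchet piece is idle if its bracket is more than $h/2$ below the largest one.

### 6.2 The reduced run

The labels are distinct except with probability $N^2/Z\le T^{-6}$. Gradients will have norm at most $2\sqrt T$, so the exceptional event adds only $O(T^{-4})=o(\mathcal E_0)$ to $\mathcal E_{\rm train}$. From now on we assume distinct labels.

The *reduced run* is the run on modified losses. The decoder keeps only its pieces with $A\subseteq S$. The ratchet keeps only its zero piece and its pieces with $A=S$. The penalty is dropped.

**Lemma 7.** Suppose that at every node and time, the reduced run satisfies
$$\|v\|\le T^2,\quad\langle c_l,y\rangle\le\frac{\rho_0}2\ \ (l\notin S),\quad|\langle s_{A,j},v\rangle|\le h\ \text{ and }\ |\langle b_A,u\rangle|\le\frac\Delta{20}\ \ (A\ne S).\tag{9}$$
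Then the following hold.

1. The true run equals the reduced run, and $\mathrm{Pen}_z(x_{\rm avg})=0$ for $z\in S$.
2. Along the run, the $v$-gradient of $\mathrm{Dec}_j$ lies in $[0,\iota]\,s_{S,j}$. It equals $\iota s_{S,j}$ whenever $\langle c_l,y\rangle\ge3\rho_0/2$ for all $l\in S$.
3. Suppose $\langle b_S,\bar u^t\rangle\ge-o(\Delta)$ for all $t$, and $\langle b_S,\bar u^t\rangle\ge0.9\Delta$ for $t\ge3T/4$. Then $\mathbb E_z\mathrm{Pen}_z(x_{\rm avg})\ge\Delta^2/5000$.

*Proof.* Removing a label $l\notin S$ from $A$ raises the decoder piece by at least $\iota(\Lambda\rho_0/2-2T^2)>8G_d^2$. So pieces with $A\not\subseteq S$ are idle. Under the extra hypothesis of part 2, adding a missing label of $S$ has the same effect, and only $A=S$ is not idle.

Ratchet pieces with $A\ne S$ have bracket at most $-19h/20$, so they are idle. For $z\in S$, every nonzero penalty piece is at most $-\psi\Delta/20<-8\psi^2$, so it is idle too. By averaging, this also holds at $x_{\rm avg}$. Lemma 6 and induction on time prove parts 1 and 2.

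In part 3, $\langle b_S,u_{\rm avg}\rangle\ge\Delta/5$. Hence $\mathrm{Pen}_z(x_{\rm avg})\ge\psi\Delta/10-2\psi^2\ge\Delta^2/2500$ for each $z\notin S$. These are at least half of all labels. ∎

### 6.3 The instance for Theorem 2

For a large constant $C_1$ and a small constant $c_1$, set
$$\ell=\Big\lceil\frac{C_1\log T}{1-\beta}\Big\rceil,\quad p=\frac1{8n\ell},\quad\Delta^2=c_1\min\{1,aT\eta^2\},\quad h^2=\frac{3840H\Delta^2}{aTp},\quad\Upsilon=\frac{32h}{\gamma\delta\eta}.$$
Then $h\ge T^{-2}$, $\theta^2\le T^{-1/4}$, $p\Upsilon^2\le1/4$ and $\Upsilon\le\sqrt T$.

Take $Z=T^{10}$, $\rho=\nu$ and $\iota=T^{-50}$. Put $d_0=Z+d_u$, let $D$ be twice a sufficiently large fixed power of $T$, and let $k=D/2+d_0$. Write $e=\mathbf 1/\sqrt D$.

A sample is a pair $(z,\zeta)$. The *flag* $\zeta$ is independent of $z$. It equals $+1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. The loss is
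$$F(x;z,\zeta)=\zeta\Upsilon\langle e,v\rangle+\mathrm{Rec}_z+|\zeta|\,\mathrm{Dec}_z+\mathrm{Rat}+\mathrm{Pen}_z.$$
Assumptions 1 and 2 hold with $G=|\zeta|\Upsilon+1/2$. The linear terms have mean zero, and the other terms are nonnegative and vanish at $0$. So $x^*=0$, $f^*=0$ and $f\ge\mathbb E_z\mathrm{Pen}_z$.

Draw the codes $s_{A,z}=(\sigma,-\sigma)/\sqrt D$ independently, with $\sigma$ uniform in $\{\pm1\}^{D/2}$. They are orthogonal to $e$. For any fixed $v$,
$$\Pr\big(|\langle s_{A,z},v\rangle|>\nu\|v\|\big)\le2\exp(-D\nu^2/4).$$
For fixed data and orders, the reduced run is independent of all codes with $A\ne S$. There are at most $\exp(CT^3)$ choices of data, orders, node, time and code indices. By a union bound, we can fix the codes so that:

- distinct codes have inner product at most $\nu$ in absolute value;
- in every reduced run, $|\langle s_{A,z},v_i^t\rangle|\le\nu\|v_i^t\|$ for all $A\ne S$.

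### 6.4 Analysis of the run

We analyze the reduced run for a fixed dataset. Probability enters only in Step 4.

**Step 1: the blocks $y$ and $u$ are almost uncompressed.** Each message either keeps all nonzero entries, or keeps between $D/2$ and $D/2+d_0$ of the largest entries of the $v$-block. So Lemma 2 applies path by path to the $v$-block. The $v$-gradients have norm at most $2\sqrt T$. It follows that $v_i^t$, and the $v$-block of each compressor input, have norm at most $T^2$.

Every dropped entry therefore has magnitude at most $T^2\sqrt{2/D}$. Recall that $r_j=r_{j-1}M+\gamma E_j(I-W)$. For large $D$, the blocks $y,u$ at each node are thus within $\iota$ of their uncompressed response.

At node $i$ and time $t$, this response has the form $-\sum_{s<t}\sum_j\kappa_{ij}^{ts}g_j^s$. By (3), the weights are nonnegative and $\sum_j\kappa_{ij}^{ts}\le a$. Moreover, $\kappa_{ij}^{ts}\ge a/(2n)$ when $t-s\ge\ell$. Indeed, the first $\ell/2$ momentum weights sum to at least $3a/4$, and the remaining steps apply a power of $M$ whose entries are at least $2/(3n)$.

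Since $\langle c_l,c_z\rangle=\mathbf 1_{l=z}-1/Z$, we obtain
$$\langle c_l,y_i^t\rangle\le\rho_0/2\quad(l\notin S),\qquad\langle c_l,y_i^t\rangle\ge3\rho_0/2\quad(l\in S,\ t\ge m+\ell).\tag{10}$$
Also, $u_i^t$ is within $\iota$ of a multiple of $b_S$ with coefficient in $[0,T]$. Together with the choice of codes, this verifies (9).

**Step 2: disagreement dies out between flags.** Let $\pi_z^t$ be $a\phi/n$ times the total weight of the piece $(S,z)$ in all ratchet gradients computed before time $t$. It is nondecreasing in $t$, and $\sum_z\pi_z^t\le T$. Put $\mu^t=\theta\sum_z\pi_z^t$. By (4),
$$\tilde u^t=\mu^tb_S,\qquad\langle s_{S,z},\tilde v^t\rangle=-\pi_z^t+o(h).\tag{11}$$
Lemma 2, applied to the uncompressed response, gives
$$|\langle b_S,u_i^t\rangle-\mu^t|\le\sqrt n\,\kappa\theta\phi+\iota=o(\Delta).\tag{12}$$

By (11), the bracket of each piece $(S,z)$ at node $i$ is at most $\|v_i^t-\tilde v^t\|-2h+o(h)$. So the ratchet has zero gradient unless $\|v_i^t-\tilde v^t\|\ge h$. Its $v$-gradient therefore always has norm at most $\|v_i^t-\tilde v^t\|$.

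When all flags are zero, the ratchet is the only source of $v$-gradient. At such a time, the bound (5) for the $v$-block satisfies
$$\Psi_{t+1}\le(1-\chi+Ca)\Psi_t\le(1-\chi/2)\Psi_t.$$
We always have $\Psi_t\le T$. So for large $C_1$, after $\ell$ consecutive such times we have $\sqrt n\,\Psi_t\le T^{-100}$.

**Step 3: an isolated flag advances the ratchet.** Call $t\in[0.6T,0.7T]$ *eligible* if $H$ divides $t+1$ and the times $t-\ell,\dots,t$ lie in one pass. Call $(i,t)$ *good* if $t$ is eligible, $\zeta_i^t=1$, and all other flags used in the network at those times are zero.

Fix a good pair with label $z$, and write $s=s_{S,z}$. Since $K\ge2$, we have $t\ge m+\ell$. By (10), Lemma 7 and Step 2, the $v$-block of the compressor input at node $i$ is
$$-\varpi_0(\Upsilon e+\iota s)+w,\qquad\|w\|\le T^{-100}\le\nu\varpi_0\iota.$$
At most $\nu^2D$ entries of $w$ have magnitude at least $\varpi_0\iota/\sqrt D$. Among the other coordinates, every entry where $s>0$ is strictly larger in magnitude than every entry where $s<0$.

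The selected part of the $v$-block therefore differs from $\{s>0\}$ in at most $2\nu^2D+d_0\le3\nu^2D$ coordinates. Since $\varpi_0\Upsilon\le Ch$, the $v$-block of the message is
$$-\varpi_0\Upsilon\,\frac{e+s}2+o(h).$$
Thus Top-$k$ has raised the amplitude of the code from $\iota$ to $\Upsilon/2$.

The other nodes' messages have $v$-blocks of norm $o(h)$. Before this step, all the $v_j^t$ and $\hat v_j^t$ were within $o(h)$ of $\tilde v^t$. The consensus step gives
$$v_i^{t+1}=\tilde v^t-\varpi_0\Upsilon e+\gamma(1-W_{ii})\varpi_0\Upsilon\,\frac{e+s}2+o(h).$$
Because $1-W_{ii}\ge\delta(1-1/n)\ge\delta/2$, the displayed coefficient of $s$ lies in $[8h,Ch]$.

Suppose that $\pi_z^t\le h$ and $\mu^{t+1}\le\Delta$. By (11) and (12), the piece $(S,z)$ has bracket at least $4h-o(h)$ at $x_i^{t+1}$. Every piece $(S,z')$ with $z'\ne z$ has a negative bracket. So only $(S,z)$ is not idle, and $\pi_z$ increases by at least $a\phi/n$ at step $t+1$.

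Let $J_z\le K$ count the good pairs with label $z$, and let $J=\sum_zJ_z$. By time $3T/4$, either $\mu\ge\Delta$ or every $\pi_z$ is at least $\min\{h,J_za\phi/n\}$. This minimum equals $J_za\phi/n$, because $aK/n=aT/N\le1$. Hence
$$\mu^t\ge\min\{\Delta,\ \theta\phi aJ/n\}\qquad(t\ge3T/4).\tag{13}$$

**Step 4: there are many good pairs.** We have $\ell/m\le n\ell/(aT)=o(1)$. So at least $0.1T/H-1-K\ell\ge T/(20H)$ times are eligible. Flags within one pass are independent. For eligible $t$, the pair $(i,t)$ is therefore good with probability at least $\frac p2(1-n(\ell+1)p)\ge p/3$. Thus $\mathbb EJ\ge nTp/(60H)$.

Also, $J$ is at most $K$ times the number of samples with flag $1$. Since $Np\ge1$, this gives $\mathbb EJ^2\le(nTp)^2$. By the Paley–Zygmund inequality, $J\ge nTp/(120H)$ with probability at least $(120H)^{-2}$. This event is independent of the labels.

On this event, the choice of $h$ makes the right side of (13) equal to $\Delta$. By (12) and part 3 of Lemma 7,
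$$\mathcal E_{\rm test}\ge c\Delta^2=c\,c_1\min\{1,aT\eta^2\}.$$

**Step 5: the training error is small.** By (3), $\bar v^t$ is a combination of past $v$-gradients with nonpositive weights. So $\langle s_{S,z},v_{\rm avg}\rangle\le o(h)$, and with (9) this gives $\mathrm{Rat}(x_{\rm avg})=0$. The training penalties vanish by Lemma 7. The recorder and decoder add $o(1/T)$ to the training error.

The remaining term of $\hat f$ is $\hat\zeta\Upsilon\langle e,v\rangle$, where $\hat\zeta$ is the mean flag. We have
$$\mathbb E(\hat\zeta\Upsilon)^2\le\frac1{4N},\qquad\mathbb E\langle e,v_{\rm avg}\rangle^2\le\frac{(aT)^2}{4N},$$
since each sample enters $v_{\rm avg}$ with a deterministic weight of at most $aT/N$. All envelopes are nonnegative on the unit ball, and $\mathcal E_0\ge2/\sqrt N$. Therefore
$$\mathcal E_{\rm train}\le\frac1{2\sqrt N}+\frac{aT}{4N}+o(\mathcal E_0)\le\mathcal E_0.\qquad∎$$

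## Appendix A: Proof of Theorem 3

The first trigger will share the data, and the second will amplify their code. After that, the stale public copies sustain an oscillation of amplitude about $\tau$, which drives the ratchet.

### A.1 The instance

By (1), $\gamma\le1/24$. Put $\gamma_0=\gamma(\lfloor1/\gamma\rfloor+1)-1>0$. For a small constant $c_1$, set
$$\sigma=\min\Big\{\frac{\gamma_0}4,10^{-4}\Big\},\qquad h=\frac\tau{10},\qquad\Delta^2=c_1\min\{1,aT\tau^2\},\qquad g_0=\frac{3.5\,\tau}{aT}.$$
Then $h\le\Delta$, because $\tau\le c$ and $aT\ge\sqrt T$. Let $Z$ be a sufficiently large fixed power of $T$, and take $D=20Z$, $k=Z+d_u$ and $\rho=\nu/\sqrt Z$.

Let $s_{A,1}=-s_{A,2}$ be the normalized indicator of the graph of a random map $[Z]\to[20]$. By Hoeffding's inequality and a union bound, we can fix these so that $\langle s_{A,1},s_{A',1}\rangle\le0.06$ for $A\ne A'$. Define a clock by
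$$q=\Big(\frac{1.5\sigma\mathbf 1}{\sqrt Z},\ \frac{\mathbf 1}{\sqrt{d_u}},\ 0\Big),\qquad\mathrm{Clk}=\operatorname{env}\{0,\ g_0(8\tau-\langle q,x\rangle)\}.$$

A sample at node $i$ is $(z,\varsigma_i)$, where $\varsigma_i=1$ on half of the nodes and $\varsigma_i=-1$ on the rest. The loss is
$$F(x;z,\varsigma)=\mathrm{Clk}(x)+\varsigma\sigma g_0\frac{\langle\mathbf 1,v\rangle}{\sqrt Z}+\big(\mathrm{Rec}_z+\mathrm{Dec}_1+\mathrm{Rat}+\mathrm{Pen}_z\big)(y,u,\varsigma v).$$
It is convex, $1$-smooth and $1$-Lipschitz. The linear terms cancel in $f$, and all other terms vanish at $x^*=8\tau q/\|q\|^2$. Thus $\|x^*\|\le1$, $f^*=0$ and $f\ge\mathbb E_z\mathrm{Pen}_z$.

### A.2 Form of the reduced run

Write $s=s_{S,1}$ and $s'=\mathbf 1/\sqrt Z-s$. We claim that all nodes trigger together, that the first message consists of the blocks $u$ and $y$, and that every later message consists of the block $u$ and the support of $s$. The proof is by induction on time. Here we record what holds while the claim is true, and Section A.3 checks the next message.

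*Symmetry.* Permute the nodes, and permute the labels in $S$ correspondingly, keeping their sample indices. The reduced decoder and the clock are invariant under this permutation of coordinates, and all nodes use the same index order. So the pairs $(y_i,\hat y_i)$ are permuted accordingly, while $u_i$, $\hat u_i$, $\varsigma_iv_i$ and $\varsigma_i\hat v_i$ do not depend on $i$. Residual norms are therefore equal across nodes. The mean of the $\hat v_i$ is zero, so consensus subtracts $\gamma\hat v_i$ from $v_i$ and leaves $u_i$ unchanged.

*Drift.* By time $t$, a constant gradient of norm $g_0$ produces a displacement of norm $\tau\varrho_t$. By (3), $\varrho_t=3.5t/T-o(1)\le3.5$. Hence $\langle q,x_i^t\rangle\le4\tau$ throughout, and the clock gradient stays equal to $-g_0q$. For a scalar $\alpha^t$, we can write
$$\varsigma_iv_i^t=\alpha^ts-\sigma\tau\varrho_ts'.$$
All $u$-gradients are entrywise nonpositive. So each entry of $u$ grows by at least $\eta g_0/\sqrt{d_u}$ per step, which exceeds $\tau/\sqrt Z$ for large $Z$.

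*Memory.* The vector $y_i^t$ equals $1.5\sigma\tau\varrho_t\mathbf 1/\sqrt Z$ plus a combination of the $c_z$ with $z\in S$. Since $y$ is sent only once, the coefficients have magnitude at most $6\rho T^2$. This combination has norm $o(\tau)$ and entries $o(\tau/\sqrt Z)$. Also, $\langle c_l,y_i^t\rangle$ differs from the coefficient of $c_l$ by at most $6\rho T^2N/Z=o(\rho_0)$.

### A.3 The triggers

Entry magnitudes below are in units of $\tau/\sqrt Z$. The ratchet has zero gradient until the second trigger, since $|\alpha|<h$ until then.

**First trigger.** The squared residual is $\tau^2\varrho_t^2(1+22.25\sigma^2)+o(\tau^2)$. So the first trigger time $t_1$ has $\varrho_{t_1}\in[0.99,1.01]$, and $t_1>T/4\ge m$. The $y$-entries are $1.5\sigma\varrho_{t_1}+o(1)$, and the $v$-entries are $\sigma\varrho_{t_1}+o(1)$. Top-$k$ therefore selects $u$ and $y$.

After consensus, every $c_z$ with $z\in S$ has coefficient at least $\gamma\eta\rho/n-T\iota\Lambda\ge3\rho_0$ at every node. By the decoder argument in Lemma 7, the decoder's gradient in $\varsigma v$ at time $t_1$ is $\iota s$. At all other times it lies in $[0,\iota]s$.

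**Second trigger.** Until the next trigger, $\alpha=-\sigma\tau\varrho_t-\iota_t$ with $0<\iota_t\le T\iota$. That trigger occurs at a time $t_2$ with $\varrho_{t_2}-\varrho_{t_1}\in[0.99,1.01]$, so $t_2\le0.6T$.

The residual $y$-entries are now at most $1.52\sigma$, and the $v$-entries are at least $1.97\sigma$. Among the $v$-entries, those on the support of $s$ are strictly largest. So the message is as claimed. It sets $\varsigma_i\hat v_i=\hat\alpha s$, with amplitude $\mathsf A=|\hat\alpha|/\tau$ in $[\sigma,1-\sigma/2]$.

**Later triggers.** Suppose a trigger at time $t$ has amplitude $\mathsf A\in[\sigma,1-\sigma/2]$. Let $j_*=\lceil2/(\gamma\sigma)\rceil$. Gradient updates move $\alpha$ and $u$ by at most $a\tau$ per step. Since $a\le c$, they move them by at most $\sigma\tau/100$ in $j_*$ steps. For $j\le j_*$, up to the next trigger,
$$\big|\alpha^{t+j-1/2}-(1-j\gamma)\hat\alpha\big|\le\sigma\tau/100.$$
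All other coordinates contribute at most $300\sigma^2\tau^2$ to the squared residual. Hence the next trigger occurs after some $j\le j_*$ steps, with
$$1-\sigma/16<j\gamma\mathsf A\le1+\sigma/100+\gamma\mathsf A.\tag{14}$$
At that time, residual entries on the support of $s$ are at least $0.9$. Those in $y$ and on the support of $s'$ are at most $6\sigma$. So the message is again as claimed.

By (14), $j\gamma>1$, and therefore $j\gamma-1\ge\gamma_0$. The new amplitude $\mathsf A'$ is within $\sigma/100$ of $(j\gamma-1)\mathsf A$. It follows that:

- $\mathsf A'\le1+\sigma/50-(1-\gamma)\sigma\le1-\sigma/2$;
- if $\mathsf A\ge1/2$, then $\mathsf A'\ge\gamma_0/2-\sigma/100\ge\sigma$;
- if $\mathsf A<1/2$, then $\mathsf A'\ge0.45$, by (14).

This completes the induction. It also shows that $|\alpha^t|\le1.1\tau$ throughout. For $A\ne S$, we get $|\langle s_{A,j},v_i^t\rangle|\le0.066\tau+3.5\sigma\tau\le h$ and $0\le\langle b_A,u_i^t\rangle\le\nu(T+4\tau)$. With the memory bound of Section A.2, this verifies (9).

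### A.4 Completing the proof

Let $\mu^tb_S$ be the ratchet's contribution to $\tilde u^t$. By (3) and $a\le c(1-\beta)$,
$$\mu^t-\Delta/32\le\langle b_S,u_i^t\rangle\le\mu^t+o(\Delta).$$
From $t_2$ on, one of any two consecutive triggers has amplitude at least $0.45$. Just after its consensus step, $|\alpha|\ge0.4\tau=4h$. If $\mu\le\Delta$ at that time, one piece $(S,j)$ has bracket at least $h-o(h)$, and all other pieces are idle. So $\mu$ increases by $a\theta\phi$.

Between times $0.6T$ and $0.7T$, this happens at least once in every $2j_*$ steps until $\mu$ exceeds $\Delta$. The total available increase is at least $c\,aT\tau^2/\Delta$, which exceeds $\Delta$ for small $c_1$. Part 3 of Lemma 7 gives $\mathcal E_{\rm test}\ge c\Delta^2$.

For the training error, the term linear in $v$ cancels in $\hat f$, and $v_{\rm avg}=0$. The ratchet and the training penalties vanish at $x_{\rm avg}$. The clock contributes at most $8\tau g_0=28\tau^2/(aT)\le\mathcal E_0/2$, and the recorder and decoder contribute $o(1/T)$. Since $\hat f\ge-\rho$ on the unit ball, $\mathcal E_{\rm train}\le\mathcal E_0$. ∎

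## Appendix B: Proofs of the Corollaries

We use two standard lower bounds, valid for every $a$:
$$\mathcal E^*(a)\ge c\min\Big\{1,\frac1{aT}\Big\},\qquad\mathcal E^*(a)\ge\frac c{\sqrt N}.\tag{15}$$
Both come from one-dimensional problems, padded with unused coordinates.

For the first, take $F=\operatorname{env}\{0,b(1-x)\}$ with $b=\frac18\min\{1,1/(aT)\}$. Then $x_{\rm avg}\le1/8$, so the error is at least $7b/8-2b^2\ge b/2$.

For the second, take $F=\xi x/4+\operatorname{env}\{0,(\pm x-\frac14)/4\}$, where $\xi\in\{\pm1\}$ has mean $\pm1/(4\sqrt N)$. An output of the wrong sign costs at least $1/(64\sqrt N)$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. So under one of them the sign is wrong with probability at least $1/4$.

**Proof of Corollary 1.** Let $a_0=((1-\beta)T)^{-1/2}$. For the upper bound, apply Theorem 1 with $a=\min\{\sqrt N/T,a_0\}$. This step size is admissible by the assumption on $T$. We have $a\eta T\le1$, and hence
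$$aT\eta^2\le\eta\le\sqrt{\frac{1-\beta}T},\qquad\mathcal E_0\le\frac2{\sqrt N}+\sqrt{\frac{1-\beta}T}.$$

For the lower bound, (15) suffices when $N\le T/(1-\beta)$ or $a\le a_0$. Otherwise $aT\le N$ and (2) holds. Theorem 2 then applies, with $aT\eta^2\ge\sqrt{(1-\beta)/T}$. ∎

**Proof of Corollary 2.** For $a=\sqrt{n/T}$,
$$\mathcal E_0=\frac{1+K}{\sqrt{nT}},\qquad a\eta T=n(1-\beta),\qquad aT\eta^2=\frac{n^2(1-\beta)^2}{\sqrt{nT}}\le1.$$
Part 1 follows from Theorems 1 and 2 and from (15). In part 2, $aT\tau^2=aT\eta^{1+\epsilon}=\Theta(T^{-\epsilon/2})$, and every other term in Theorem 1 is $O(T^{-1/2})$. Theorem 3 gives the matching lower bound. ∎
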